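# Exact composition of smooth strongly convex functions from low-dimensional convex blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le d<n$. We prove that a function of class $C^s$, $s>2n/d$, whose Hessian is positive definite on a compact convex subset of $\mathbb R^n$, equals on this set a partial minimum of a finite sum of convex functions of $d$ linear forms each. In particular, convex functions of two variables suffice when $s>n$. The exponent cannot be lowered: for $s<2n/d$ there are strongly convex $C^s$ functions with no such representation on any open set, even if non-closed blocks and unattained infima are admitted. As applications we obtain a formula for the conjugate, and low-dimensional lifts of sufficiently smooth, positively curved convex bodies. The case $s=2n/d$ and the existence question for $d=1$ remain open.

**Keywords.** Composed convex functions, conjugate functions, extended monotropic programming, Hilbert's thirteenth problem, lifts of convex sets

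**AMS subject classification.** 26B25, 26B40, 49N15, 90C25

## 1 Introduction

Conjugate calculus reduces a convex function to the pieces from which it is built. For compositions this was done under relative interior conditions by Boţ, Grad and Wanka [3], and later by Burke, Hoheisel and Nguyen [5]. The reduction is most useful when each piece depends on few variables. This raises a converse question: which convex functions of $n$ variables can be built exactly from convex functions of $d<n$ variables?

We use only sums, linear substitutions and partial minimization. Thus we ask for a representation

$$h(x)=\min_{y\in\mathbb R^e}\ \sum_{i=1}^N g_i\big(L_i(x,y)\big),\tag{1}$$

with convex functions $g_i$ on $\mathbb R^d$, called blocks, and linear maps $L_i$. The right-hand side is the value function of an extended monotropic program [2].

Without convexity, such questions belong to Hilbert's thirteenth problem. Arnold [1] and Kolmogorov [9] showed that continuous functions are superpositions of continuous functions of fewer variables, and Fridman [6] made Kolmogorov's inner functions Lipschitz. For smooth pieces there are the negative results of Vitushkin and Henkin, surveyed in [14]. The positive theorems do not yield (1), since their outer functions are merely continuous.

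In convex optimization the question appears in the theory of cone lifts [7]. The closest positive results we know are those of Helton and Nie [8] and Scheiderer [13]. They give semidefinite and second-order cone lifts under positive curvature assumptions, but require semialgebraic data. Obstructions to lifts by low-dimensional cones, based on facial structure, are given in [12].

We show that no algebraic structure is needed. If $2\le d<n$ and $s>2n/d$, every $C^s$ function with positive definite Hessian on a compact convex set has the form (1) there (Theorem 2). For $s<2n/d$ this is false (Theorem 3). To our knowledge both statements are new.

The main step is a superposition theorem with Lipschitz inner functions in which the outer function is *stationary* in the inner variables. Stationarity allows the Fenchel-Young inequality to turn the superposition into a convex program. Encoding cubes by plateaus of inner functions is an idea from [9] and [6], and a function that varies while its partial gradient vanishes recalls Whitney's example [15]. The negative result combines the entropy method of [10] with the duality theorem of [3].

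Section 2 proves the superposition theorem. Section 3 contains the two main results and Section 4 the applications. The last section lists what remains open.

## 2 A stationary superposition theorem

### 2.1 Preliminaries

We write $Q=[0,1]^n$, $\mathrm{ri}$ for the relative interior and $\delta_X$ for the indicator function of $X$. The conjugate of $h$ relative to $X$ is $h_X^*(p)=\sup_{x\in X}\{p^Tx-h(x)\}$. For non-integer $s$, $C^s$ is the usual Hölder class. The norm $\|u\|_s$ is the maximum of the sup norms over $\mathbb R^n$ of the derivatives of order at most $\lfloor s\rfloor$ and the Hölder seminorms of those of order $\lfloor s\rfloor$.

**Definition 1.** A function $h$ is *$d$-composed on $X$* if (1) holds for all $x\in X$, with linear maps $L_i$ and convex $C^1$ functions $g_i:\mathbb R^d\to\mathbb R$.

Sums and positive multiples of $d$-composed functions are $d$-composed.

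**Definition 2.** A *$d$-chain* is a map $y(x)=(y_1(x),\dots,y_r(x))$ defined recursively by

$$y_i(x)=\nabla T_i\big(M_i(x,y_1(x),\dots,y_{i-1}(x))\big),$$

where $M_i$ is linear and $T_i:\mathbb R^{d_i}\to\mathbb R$, $d_i\le d$, has a Lipschitz gradient.

**Theorem 1.** *Let $2\le d<n$ and let $s>2n/d$ be a non-integer. For every $u$ with $\|u\|_s\le1$ there are a $d$-chain $y(\cdot)$, a finite set $\Xi$ of vectors and a function*

$$E(z)=\sum_{\xi,\mu\in\Xi}U_{\xi\mu}(\xi^Tz,\mu^Tz),\qquad z=(x,y),\quad U_{\xi\mu}\in C^2(\mathbb R^2),$$

*such that*

$$E(x,y(x))=u(x),\qquad \nabla_yE(x,y(x))=0\qquad\text{for all }x\in Q.$$

*The dimensions, the maps $M_i$ and the set $\Xi$ depend only on $n,d,s$. So do bounds for the Lipschitz constants of the $\nabla T_i$ and for the second derivatives of the $U_{\xi\mu}$.*

The proof occupies the rest of this section. The letter $C$ denotes constants depending only on $n,d,s$.

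### 2.2 Scales and labels

Put $\varepsilon_l=2^{-\lceil ls\rceil}$.

**Lemma 1.** *There is a finite set $\mathcal F\subset C^\infty(Q)$, depending only on $n,s$, with the following property. If $\|u\|_s\le1$, then $u$ is a uniform limit of functions $S_l\in C^\infty(\mathbb R^n)$, $l\ge0$, such that*

*(a) for $l\ge1$ and $c\in\mathbb Z^n$, the function $t\mapsto\varepsilon_l^{-1}(S_l-S_{l-1})(2^{-l}(c+t))$ on $Q$ belongs to $\mathcal F$;*

*(b) $S_l=0$ whenever $\|u\|_s<\varepsilon_l/2$.*

*Proof.* Take the Taylor polynomial of degree $\lfloor s\rfloor$ of $u(2^{-l}\cdot)$ at $c\in\mathbb Z^n$, and round its Taylor coefficients to the nearest multiples of $\varepsilon_l$. The result $\pi_{l,c}$ has coefficients in $\varepsilon_l\mathbb Z$, and

$$|\pi_{l,c}(t)-u(2^{-l}t)|\le C\varepsilon_l\qquad\text{for }|t-c|_\infty\le2.$$

Fix $\psi\in C_c^\infty((-1,1)^n)$ whose integer translates sum to $1$, and set

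$$S_l(x)=\sum_c\psi(2^lx-c)\,\pi_{l,c}(2^lx).$$

Uniform convergence and (b) follow. The function in (a) is

$$\sum_{c',c''}\psi(c+t-c')\,\psi\big(\tfrac{c+t}2-c''\big)\,\varepsilon_l^{-1}\Big[\pi_{l,c'}(c+t)-\pi_{l-1,c''}\big(\tfrac{c+t}2\big)\Big].$$

Boundedly many terms are nonzero on $Q$, and their cutoff factors range over a finite set. In these terms the polynomial factor, including $\varepsilon_l^{-1}$, is bounded by $C$ on $Q$ and has coefficients in $2^{-\lfloor s\rfloor}\mathbb Z$. It therefore also ranges over a finite set. □

We now fix the constants. Put $A=3n+2\lceil\log_2|\mathcal F|\rceil$. Since $ds>2n$, there is a positive integer $J$ with

$$(Jd-2)s\ \ge\ \omega:=2Jn+3A+7.\tag{2}$$

Put

$$\gamma=2(Jn+A+4),\qquad m=2(\gamma\omega+A+1).$$

Finally, let $\lambda_*\ge Jd$ be a large integer. It is chosen last, and the constants $C$ in Section 2 do not depend on it.

Since $E$ can be multiplied by a constant, we may assume $\|u\|_s<\varepsilon_{l_*}/2$, where $l_*=Jd\lambda_*$. Then $u=\sum_{l>l_*}(S_l-S_{l-1})$.

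Consider the integers $\lambda_1\gamma^{k-1}$ with $\lambda_*\le\lambda_1<\gamma\lambda_*$ and $k\ge1$. Consecutive ones have ratio at most $1+1/\lambda_*$. We can therefore assign each $l>l_*$ to one such integer $\lambda$ satisfying

$$(Jd-2)\lambda\le l\le(Jd-1)\lambda .$$

This splits $u$ into finitely many summands, one for each $\lambda_1$. Chains can be concatenated and the functions $E$ added, so it suffices to treat one summand.

Fix $\lambda_1$, put $\lambda_k=\lambda_1\gamma^{k-1}$, and let $u_k$ be the sum of the differences $S_l-S_{l-1}$ assigned to $\lambda_k$. We have to represent $\sum_ku_k$. At level $k$ we use $\beta=\beta_k=2^{\lambda_k}$ and the lengths

$$\delta=\beta^{-Jd},\qquad\sigma=\beta^{-Jn-1},\qquad\tau=\beta^{-Jn-2},\qquad\eta=\beta^{-Jn-A-3},\qquad\rho=\eta/\beta .$$

The index $k$ is omitted when it is clear. All these numbers are powers of two, and $\rho_k=\beta_{k+1}^{-1/2}$. Lemma 1 and (2) give

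$$|\partial^\alpha u_k|\le C\beta^{-\omega}(\delta\beta)^{-|\alpha|}\qquad(|\alpha|\le m).\tag{3}$$

A *cell* is a cube $\delta(c+Q)$ with $c\in\{0,\dots,1/\delta-1\}^n$. Its *label* records three things:

- the dyadic cube of side $1/\beta$ containing the cell;
- the residue of $c$ modulo $\beta^2$;
- for each $l$ assigned to $\lambda_k$, the element of $\mathcal F$ attached to the dyadic cube of side $2^{-l}$ containing the cell.

There are at most $\beta^{3n}|\mathcal F|^{\lambda_k+1}\le\beta^A$ labels. We number them by integers in $[0,\beta^A)$ and write $\nu(c)$ for the label of $c$. By construction,

$$\nu(c)=\nu(c')\ \Longrightarrow\ c\equiv c'\ (\mathrm{mod}\ \beta^2)\ \text{ and }\ \partial^\alpha u_k(\delta c)=\partial^\alpha u_k(\delta c')\text{ for all }\alpha.\tag{4}$$

### 2.3 The auxiliary variables

Put $B=\beta^J$, so that $1/\delta=B^d$. For an integer $0\le c<B^d$ let $\mathrm{dig}(c)\in\{0,\dots,B-1\}^d$ be its vector of digits in base $B$. With $e_j$ the unit vectors of $\mathbb R^d$, define

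$$\kappa_j(c)=\begin{cases}\beta^{-1}\delta c\,e_j,&1\le j\le d,\\ \beta^{-1}B^{-j}\,\mathrm{dig}(c),&d<j\le n.\end{cases}$$

By uniqueness of expansions in base $B$, the map $(c_1,\dots,c_n)\mapsto\sum_j\kappa_j(c_j)$ is a bijection from the cells onto $\sigma\mathbb Z^d\cap[0,1/\beta)^d$. Moreover, $|\kappa_j(c+1)-\kappa_j(c)|_\infty\le\delta/\beta$.

To each coordinate $x_j$ we attach three *groups* of variables $(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb R^d$. At level $k$, given $x_j$, a group is called

- *off* if $a\in\tau\mathbb Z$ or $b\in\tau\mathbb Z$;
- *ready* if $a,b\in[0,\eta]+\tau\mathbb Z$ and $w\in\kappa_j(c)+\beta^{-1}\mathbb Z^d$ for some $c$ with $|x_j-\delta c|\le\delta$;
- *on* if it is ready and $a,b\in\eta+\tau\mathbb Z$.

**Lemma 2.** *For each $j$ there are $2$-Lipschitz curves $\phi_{j,k}:[0,1]\to(\mathbb R^{d+2})^3$ with $\phi_{j,0}=0$ and $|\phi_{j,k}-\phi_{j,k-1}|\le C/\beta_k$, having the following property. For every $k\ge1$ and every $x_j$, each group of $\phi_{j,k}(x_j)$ is off or ready at level $k$, and at least one is on.*

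*Proof.* We omit $j$. We maintain in addition that $\phi_k$ is piecewise affine, that at most one scalar coordinate varies on each piece, that the breakpoints lie in $(\delta_k/\beta_k)\mathbb Z$, and that all coordinates at breakpoints lie in $\eta_k\mathbb Z$.

Suppose $\phi_{k-1}$ has been constructed. It is affine on each interval $I_c=[\delta c,\delta(c+1)]$. At most one coordinate varies there, and the others lie in $\beta^{-1}\mathbb Z$. Let $p_c$ be $\phi_{k-1}(\delta c)$ with all coordinates rounded down to $\eta\mathbb Z$.

Since there are three groups, we can successively choose groups $r_0,\dots,r_{1/\delta}$ such that $r_{c+1}\ne r_c$ and, for $c<1/\delta$, group $r_c$ of $\phi_{k-1}$ is constant on $I_c$. Set $\kappa(1/\delta)=\kappa(1/\delta-1)$.

Define $\phi_k(\delta c)$ from $p_c$ by adding $\kappa(c)$ to all three vectors $w$, and adding $\eta$ to the variables $a,b$ of group $r_c$. On $I_c$, join consecutive values by the following moves, one scalar coordinate at a time.

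1. Move by $p_{c+1}-p_c$.
2. Add $\kappa(c+1)-\kappa(c)$ to $w$ in the two groups other than $r_c$.
3. Add $\eta$ to $a$ and $b$ in group $r_{c+1}$.
4. Subtract $\eta$ from $a$ and $b$ in group $r_c$.
5. Add $\kappa(c+1)-\kappa(c)$ to $w$ in group $r_c$.

Group $r_c$ is on during steps 1–3 and ready during step 4. Group $r_{c+1}$ is ready during step 3 and on afterwards, because its coordinates in $p_{c+1}$ lie in $\beta^{-1}\mathbb Z$. In all other cases, the pair $(a,b)$ of a group is that of a point of the segment $[p_c,p_{c+1}]$. One of its entries then lies in $\beta^{-1}\mathbb Z\subset\tau\mathbb Z$, so the group is off.

Steps 2–5 consist of $3d+4$ moves of length at most $\delta/\beta$. Give each of them time $\delta/\beta$, and give step 1 the remaining time. The additional properties are preserved, and $|\phi_k-\phi_{k-1}|\le C/\beta$. If $\ell\ge1$ is a Lipschitz constant for $\phi_{k-1}$, then

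$$\frac{\ell+1/\beta}{1-(3d+4)/\beta}$$

is one for $\phi_k$. Starting from $\ell=1$, these constants stay below $2$ when $\lambda_*$ is large. □

Next we construct a function whose gradient looks up labels. Fix $\psi_0\in C_c^\infty((-\frac12,\frac12)^d)$ with $\partial_1\psi_0(0)=1$. Each $t\in\sigma\mathbb Z^d$ is congruent modulo $\beta^{-1}\mathbb Z^d$ to $\sum_j\kappa_j(c_j)$ for exactly one cell $c=c(t)$. Put $T^0=0$ and

$$T^k=T^{k-1}+\sum_{t\in\sigma\mathbb Z^d}\alpha_t\,\sigma\,\psi_0\big((\cdot-t)/\sigma\big),$$

where $\alpha_t\in[0,\tau)$ is chosen so that

$$\partial_1T^k(t)\equiv\nu(c(t))\,\beta\eta\pmod\tau.\tag{5}$$

The $C^2$ norm of $T^k-T^{k-1}$ is at most $C\tau/\sigma=C/\beta$. Hence $T^k$ converges in $C^2$ to a function $T$ of $C^2$ norm at most $C$.

Let $\mathcal I=\{1,2,3\}^n$. The auxiliary vector $y$ consists of the groups $(a_{jr},b_{jr},w_{jr})$, $j\le n$, $r\le3$, and of vectors $D_i\in\mathbb R^d$, $i\in\mathcal I$. Define $\zeta_k(x)=(x,y)$ by taking the groups from $\phi_{j,k}(x_j)$ and setting

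$$D_i=\nabla T^k\Big(\sum_jw_{j,i_j}\Big).$$

Then $|\zeta_k-\zeta_{k-1}|\le C/\beta_k$ on $Q$. The limit $\zeta(x)=(x,y(x))$ is $C$-Lipschitz, and

$$|\zeta-\zeta_k|\le C/\beta_{k+1}=C\rho_k^2\le\rho_k.\tag{6}$$

The map $y(\cdot)$ is a $d$-chain: its last components are given by $\nabla T$, and each scalar component of $\lim_k\phi_{j,k}$, extended constantly to $\mathbb R$, is the derivative of its primitive.

### 2.4 An approximate partition of unity

For $x\in Q$ and a smooth function $f$ of $z$, put

$$\|f\|_{k,x}=\max_{|\alpha|\le m}\ \rho_k^{|\alpha|}\sup_{|z-\zeta(x)|\le\rho_k}|\partial^\alpha f(z)|.$$

The Leibniz rule gives $\|fg\|_{k,x}\le2^m\|f\|_{k,x}\|g\|_{k,x}$. We call a label *near $x$* if it equals $\nu(c)$ for a cell with $|x-\delta c|_\infty\le\delta$.

**Lemma 3.** *There is a finite set $\Xi$, depending only on $n,d,s$, such that at each level $k$ there are smooth functions*

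$$\chi_\nu(z)=\sum_{\mu\in\Xi}\Theta_{\nu\mu}(\mu^Tz),\qquad|\Theta_{\nu\mu}^{(r)}|\le C\eta^{-r}\quad(r\le m),$$

*one for each label, satisfying the following for all $x\in Q$:*

*(a) $\|\chi_\nu\|_{k,x}\le C$;*

*(b) $\|\chi_\nu\|_{k,x}\le C\beta^{-m}$ if $\nu$ is not near $x$;*

*(c) $\|1-\sum_\nu\chi_\nu\|_{k,x}\le C\beta^{A-m}$.*

*Proof.* Choose a polynomial $H$ such that $t^m$ divides $H(t)$ and $(1-t)^m$ divides $1-H(t)$. Order $\mathcal I$ and put

$$s_i=\prod_ja_{j,i_j}b_{j,i_j},\qquad\Pi_i=H(s_i)\prod_{i'<i}\big(1-H(s_{i'})\big).$$

As polynomials in the $s_i$, these satisfy

$$\sum_i\Pi_i=1-\prod_i\big(1-H(s_i)\big).\tag{7}$$

Every monomial of $\Pi_i$ contains $s_i$, and every $s_{i'}$ that occurs in it has exponent at least $m$. We write each monomial as a product $v_1\cdots v_q$ of variables $a_{jr},b_{jr}$. Let $R$ be an upper bound for all the numbers $2q+1$.

Fix a smooth function $\vartheta$ equal to $1$ on $[-R,R]$ and supported in $[-2R,2R]$. We may assume $\beta>4R$. Let $\theta_{\nu,q}$ be the $\tau$-periodization of

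$$t\mapsto\frac1{q!}\Big(\frac{t-\nu\beta\eta}{\eta}\Big)^q\,\vartheta\Big(\frac{t-\nu\beta\eta}{\eta}\Big).$$

Since $\tau=\beta^A\cdot\beta\eta$, different labels give disjoint supports.

Write $\Delta_vf(t)=f(t+v)-f(t)$. Define $\chi_\nu$ from $\sum_i\Pi_i$ by replacing each monomial $v_1\cdots v_q$ of each $\Pi_i$ with

$$\big(\Delta_{v_1}\cdots\Delta_{v_q}\theta_{\nu,q}\big)(D_{i,1}),\tag{8}$$

where $D_{i,1}$ is the first component of $D_i$. Expanding the differences gives the stated form of $\chi_\nu$, with a fixed set of integer vectors $\mu$. It also gives (a).

Now fix $x$. Call $i\in\mathcal I$ ready if all groups $(j,i_j)$ are ready at $\zeta_k(x)$. By (6), the ball defining $\|\cdot\|_{k,x}$ lies within distance $2\rho$ of $\zeta_k(x)$. We distinguish two kinds of monomials.

*The monomial contains some $s_{i'}$ with $i'$ not ready.* By Lemma 2, one of the groups of $i'$ is off. The monomial therefore contains $v^m$ for a variable $v$ whose value $v^0$ at $\zeta_k(x)$ lies in $\tau\mathbb Z$. With $\tilde v=v-v^0$, periodicity gives

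$$\Delta_v^m\theta_{\nu,q}(t)=\tilde v^{\,m}\int_{[0,1]^m}\theta_{\nu,q}^{(m)}\big(t+\tilde v(t_1+\dots+t_m)\big)\,dt_1\cdots dt_m .$$

The remaining differences only produce boundedly many translates by linear forms in $z$. Since $\|\tilde v\|_{k,x}\le2\rho$, the norm of (8) is at most $C(\rho/\eta)^m=C\beta^{-m}$.

*All indices in the monomial, including $i$, are ready.* By (5), the value of $D_{i,1}$ at $\zeta_k(x)$ is congruent to $\nu_i\beta\eta$ modulo $\tau$, for a label $\nu_i$ near $x$. From each variable $v_r$ subtract the multiple of $\tau$ that puts its value at $\zeta_k(x)$ in $[0,\eta]$, and call the result $\tilde v_r$. Throughout the ball, all arguments in (8) lie within $R\eta$ of $\nu_i\beta\eta$ modulo $\tau$. The $q$-fold difference of $t^q/q!$ is the product of the increments. Hence (8) equals $\prod_r(\tilde v_r/\eta)$ if $\nu=\nu_i$, and vanishes otherwise.

This proves (b). For (c), put $\tilde s_i=\prod_j(\tilde a_{j,i_j}\tilde b_{j,i_j}/\eta^2)$ for ready $i$, and $\tilde s_i=0$ otherwise. By the two cases and (7), $\sum_\nu\chi_\nu$ differs from $1-\prod_i(1-H(\tilde s_i))$ by at most $C\beta^{A-m}$ in norm. By Lemma 2 there is an index $i$ all of whose groups are on. For it, $\|1-\tilde s_i\|_{k,x}\le C/\beta$, and hence $\|1-H(\tilde s_i)\|_{k,x}\le C\beta^{-m}$. The other factors have norm at most $C$. □

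### 2.5 Proof of Theorem 1

We use an elementary interpolation fact. Prescribe the derivatives of order $|\alpha|<m$ at a point $z^0$, with bounds $\epsilon\ell^{-|\alpha|}$. The functions $\sin(2\pi(z_r-z^0_r)/\ell)$ are local coordinates at $z^0$, so a polynomial of degree less than $m$ in them has the prescribed derivatives. This polynomial is $\ell$-periodic in each variable. By scaling and expansion into harmonics, it has the form

$$\sum_\xi B_\xi(\xi^Tz),\qquad|B_\xi^{(r)}|\le C\epsilon\ell^{-r}\quad(r\le m),\tag{9}$$

where $\xi$ runs over the integer vectors with $|\xi|_1<m$. We add these vectors to $\Xi$.

Regard each $u_k$ as a function of $z$. We construct smooth functions $W_k$ such that $R_0=0$ and $R_k=R_{k-1}+u_k-W_k$ satisfy

$$\|R_k\|_{k,x}\le\beta_{k+1}^{-\omega}\qquad(x\in Q).\tag{10}$$

Suppose $R_{k-1}$ is given. For each label $\nu$ of level $k$ choose two interpolants of the form (9).

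- $P'_\nu$ depends only on $x$, has period $\delta\beta$, and matches the derivatives of $u_k$ of order less than $m$ at $\delta c$, where $\nu(c)=\nu$. By (4), it does so for all cells with this label simultaneously.
- $P''_\nu$ has period $\rho_{k-1}=\beta^{-1/2}$ and matches those of $R_{k-1}$ at $\zeta(x_\nu)$. Here $x_\nu$ is a corner of the cube of side $1/\beta$ recorded in $\nu$. For $k=1$ take $P''_\nu=0$.

By (3) and (10), both satisfy (9) with $\epsilon=C\beta^{-\omega}$. Put

$$P_\nu=P'_\nu+P''_\nu,\qquad W_k=\sum_\nu P_\nu\chi_\nu,\qquad V=R_{k-1}+u_k .$$

Fix $x\in Q$. The norms $\|V\|_{k,x}$ and $\|P_\nu\|_{k,x}$ are at most $C$. Suppose $\nu=\nu(c)$ with $|x-\delta c|_\infty\le\delta$. In the ball defining the norm, the first $n$ coordinates are within $C\delta$ of $\delta c$. The whole ball is within $C/\beta\le\beta^{-1/2}$ of $\zeta(x_\nu)$. Taylor's formula therefore gives

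$$\|u_k-P'_\nu\|_{k,x}\le C\beta^{-m},\qquad\|R_{k-1}-P''_\nu\|_{k,x}\le C\beta^{-m/2}.$$

We apply these estimates to the near labels, and Lemma 3(b) to the others, in the identity

$$R_k=\Big(1-\sum_\nu\chi_\nu\Big)V+\sum_\nu\chi_\nu\,(V-P_\nu).$$

Together with Lemma 3(a) and (c), this yields

$$\|R_k\|_{k,x}\le C\beta^{A-m/2}=C\beta^{-\gamma\omega-1}.$$

Since $\beta_{k+1}=\beta^\gamma$, this proves (10) when $\lambda_*$ is large.

By (9) and Lemma 3,

$$W_k(z)=\sum_{\xi,\mu\in\Xi}U^k_{\xi\mu}(\xi^Tz,\mu^Tz),\qquad U^k_{\xi\mu}(t,t')=\sum_\nu B_{\nu\xi}(t)\,\Theta_{\nu\mu}(t'),$$

where the $B_{\nu\xi}$ are the summands of $P_\nu$. Both periods exceed $\eta$, so

$$\|U^k_{\xi\mu}\|_{C^2(\mathbb R^2)}\le C\beta^A\beta^{-\omega}\eta^{-2}=C/\beta_k .$$

Thus $U_{\xi\mu}=\sum_kU^k_{\xi\mu}$ converges in $C^2$, and $E=\sum_kW_k$ has the required form. By (10), both $R_k(\zeta(x))$ and $\nabla_yR_k(\zeta(x))$ tend to zero. Since the $u_k$ do not depend on $y$, we obtain $E(\zeta(x))=\sum_ku_k(x)$ and $\nabla_yE(\zeta(x))=0$. □

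## 3 Convex functions composed from low-dimensional blocks

### 3.1 The case $s>2n/d$

We first convert Theorem 1 into a convex program.

**Proposition 1.** *Under the assumptions of Theorem 1 there is a constant $M$ such that $u+M|\cdot|^2$ is $d$-composed on $Q$ whenever $\|u\|_s\le1$. Both $M$ and the number of auxiliary variables depend only on $n,d,s$.*

*Proof.* Take $E$ and the chain from Theorem 1, and let $\ell>0$ bound the Lipschitz constants of the $\nabla T_i$. The function $f_i=T_i+\ell|\cdot|^2$ is strongly convex with $3\ell$-Lipschitz gradient. Hence $f_i^*$ is finite and $C^1$, and $f_i^*-\frac1{6\ell}|\cdot|^2$ is convex.

Write $t_i=M_i(x,y_1,\dots,y_{i-1})$ and

$$\Gamma_i(x,y)=f_i(t_i)+f_i^*(y_i+2\ell t_i)-t_i^T(y_i+2\ell t_i).$$

By the Fenchel-Young inequality, $\Gamma_i\ge0$, with equality when $y_i=\nabla T_i(t_i)$. Thus $\Gamma_i$ and its gradient vanish at $(x,y(x))$. Consider

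$$\Psi(x,y)=E(x,y)+\sum_i\Lambda_i\Gamma_i(x,y)+M|x|^2,\qquad\Lambda_i>0 .$$

For a fixed large $C$, this is a sum of the convex blocks

$$U_{\xi\mu}+C|\cdot|^2,\qquad\Lambda_if_i,\qquad\Lambda_i\big(f_i^*-\tfrac1{6\ell}|\cdot|^2\big),$$

composed with linear maps, plus a quadratic form. With a constant $C'$ independent of the $\Lambda_i$ and $M$, this form is at least

$$M|x|^2-C'\big(|x|^2+|y|^2\big)+\sum_i\Lambda_i\Big(\tfrac1{12\ell}|y_i|^2-C'|x|^2-C'\sum_{i'<i}|y_{i'}|^2\Big).$$

Choose the $\Lambda_i$ large, from the last index to the first, and then choose $M$ large. The form becomes positive definite, hence a sum of squares of linear forms.

Consequently $\Psi$ is a sum of convex $C^1$ functions of at most $d$ linear forms each. For $x\in Q$ we have $\nabla_y\Psi(x,y(x))=0$, so convexity gives

$$\min_y\Psi(x,y)=\Psi(x,y(x))=u(x)+M|x|^2.\qquad\square$$

To remove the large quadratic term we need an approximation result.

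**Lemma 4.** *Let $h\in C^\infty(\mathbb R^n)$ be strongly convex, with all derivatives of order at least two bounded. Then $h$ can be approximated, with any finite number of derivatives and on any compact set, by smooth functions that are $1$-composed on $\mathbb R^n$ with one auxiliary variable.*

*Proof.* The conjugate $h^*$ satisfies the same assumptions. For $\epsilon>0$, the substitution $p=\nabla h(x)+\sqrt\epsilon\,q$ gives

$$\epsilon^{-n/2}\int e^{(p^Tx-h^*(p))/\epsilon}\,dp=e^{h(x)/\epsilon}I_\epsilon(x),$$

where

$$I_\epsilon(x)=\int\exp\Big(-\int_0^1(1-t)\,q^T\nabla^2h^*\big(\nabla h(x)+t\sqrt\epsilon\,q\big)q\,dt\Big)dq .$$

The function $I_\epsilon$ is bounded away from zero, and each of its derivatives is bounded, uniformly in $\epsilon$. Hence $\epsilon\log I_\epsilon\to0$ with all derivatives.

For fixed $\epsilon$, the integral over $p$ is a limit of finite Riemann sums, locally uniformly with all derivatives. So $h$ is approximated by functions

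$$\epsilon\log\sum_re^{a_r(x)/\epsilon}=\min_{t\in\mathbb R}\Big\{t-\epsilon+\epsilon\sum_re^{(a_r(x)-t)/\epsilon}\Big\},$$

with finitely many affine functions $a_r$. These are $1$-composed. □

**Theorem 2.** *Let $2\le d<n$ and $s>2n/d$. Let $X\subset\mathbb R^n$ be non-empty, compact and convex. Let $h$ be of class $C^s$ near $X$, with positive definite Hessian on $X$. Then $h$ is $d$-composed on $X$, with a number of auxiliary variables depending only on $n,d,s$.*

*Proof.* After an affine change of variables, $X\subset Q$. Fix a non-integer $s'\in(2n/d,s)$, and note that $s'>2$. Let $M$ be the constant of Proposition 1 for $s'$.

We first extend $h$. Let $h_0$ be a compactly supported $C^s$ function equal to $h$ near $X$. Take a smooth $\varphi:\mathbb R\to\mathbb R$ vanishing on $(-\infty,0]$, with $\varphi''>0$ on $(0,\infty)$ and $\varphi''=1$ on $[1,\infty)$. The function

$$G(x)=\int_{|p|=1}\varphi\big(p^Tx-\delta_X^*(p)\big)\,dp$$

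is smooth and convex, vanishes on $X$, and has bounded derivatives of each order at least two. Its Hessian is uniformly positive definite outside any neighbourhood of $X$. For large $\Lambda$, the function $\tilde h=h_0+\Lambda G$ therefore equals $h$ on $X$ and satisfies $\nabla^2\tilde h\succeq4\kappa I$ for some $\kappa>0$.

Mollifications of $h_0$ converge in $\|\cdot\|_{s'}$. After replacing $h_0$ by a close mollification, we can apply Lemma 4 to $\tilde h-\kappa|\cdot|^2$. This gives a $1$-composed function $h_1$ as close as we wish to $\tilde h-\kappa|\cdot|^2$ in $C^{s'}$ on a fixed neighbourhood of $Q$. Multiplying the error by a fixed cutoff, we obtain $u$ with $\|u\|_{s'}\le\kappa/M$ and

$$\tilde h=h_1+\big(u+\kappa|\cdot|^2\big)\quad\text{on }Q .$$

The second summand is $d$-composed by Proposition 1, applied to $Mu/\kappa$. □

### 3.2 The case $s<2n/d$

We prove the negative result for a wider class of representations.

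**Definition 3.** A function $h$ has a *$d$-lift* on a set $V$ if

$$h(x)=\inf\big\{c^Ty:\ y\in\mathbb R^e,\ L_i(x,y)\in C_i,\ i=1,\dots,N\big\}\qquad(x\in V),\tag{11}$$

with linear maps $L_i$ and arbitrary convex sets $C_i\subset\mathbb R^{d+1}$.

Taking epigraphs shows that this includes (1), also with non-closed, extended-valued blocks and an infimum in place of the minimum. It also allows constraints that are sums of such blocks.

**Theorem 3.** *Let $1\le d<n$ and $0<s<2n/d$. There is a strongly convex function $h\in C^s(\mathbb R^n)\cap C^2(\mathbb R^n)$ that has no $d$-lift on any non-empty open set.*

*Proof.* Suppose first that a finite function $h$ satisfies (11) on an open cube $V$. We reduce the lift to bounded data. Write $L_i(x,y)=L_i'x+L_i''y$.

*Dual attainment.* Let $Z$ be the set of all feasible pairs $(x,y)$. Replace each $C_i$ by $L_i(Z)$, which leaves $Z$ unchanged. Any $z^0\in\mathrm{ri}(Z)$ now satisfies $L_iz^0\in\mathrm{ri}(C_i)$ for all $i$, by [11, Theorem 6.6]. Put $\sigma_i=\delta_{C_i}^*$ and

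$$Y=\Big\{q=(q_i):\ \sum_i(L_i'')^Tq_i=-c,\ \ \sigma_i(q_i)<\infty\text{ for all }i\Big\}.$$

The value function in (11) is convex on $\mathbb R^n$ and finite on $V$, so it has a subgradient $p$ at each $x\in V$. The infimum of $c^Ty-p^Tx'$ subject to $L_i(x',y)-t_i=0$ and $t_i\in C_i$ then equals $h(x)-p^Tx$.

We use Theorems 1 and 3 and Remark 1 of [3], with the cone $\{0\}$. They state that a convex problem with affine equality constraints and finite value has a Lagrange multiplier if some feasible point lies in the relative interior of the underlying convex set. No closedness is required. We obtain $q(x)\in Y$ with

$$h(x)=\sum_i\big(q_i(x)^TL_i'x-\sigma_i(q_i(x))\big).\tag{12}$$

*Primal attainment.* Enlarge $C_i$ to the closed convex set

$$\hat C_i=\{t:\ q_i^Tt\le\sigma_i(q_i)\text{ for all }q\in Y\}.$$

By (12), the value on $V$ is unchanged. Let $v$ be a recession direction of the new feasible set in $y$, with $c^Tv\le0$. For every $q\in Y$ the numbers $q_i^TL_i''v$ are nonpositive, and their sum is $-c^Tv\ge0$. They all vanish, so $c^Tv=0$ and $-v$ is also a recession direction. The infimum is therefore attained at some $y(x)$, by [11, Theorem 27.1(b)].

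*Bounded data.* Let $B_K$ be the closed ball of radius $K$ about the origin. For large integers $K$ define the continuous function

$$h_K(x)=\min_{|y|\le K}\Big\{c^Ty+K\sum_i\mathrm{dist}\big(L_i(x,y),\hat C_i\cap B_K\big)\Big\}.\tag{13}$$

If $K$ exceeds $|y(x)|$, all $|L_i(x,y(x))|$ and all $|q_i(x)|$, then $h_K(x)=h(x)$. Indeed, $y(x)$ gives one inequality. The other follows from (12) and

$$K\,\mathrm{dist}(t,\hat C_i\cap B_K)\ge q_i(x)^Tt-\sigma_i(q_i(x)).$$

By Baire's theorem, $h=h_K$ on some cube $Q'$ with rational vertices, for some $K$ that also bounds $N$, $e$, $|c|$ and all $\|L_i\|$.

*Counting.* Let $\mathcal H(K,Q')$ be the class of all functions (13) on $Q'$ with data bounded in this way. By Bronshtein's theorem [4], the non-empty compact convex subsets of a ball in $\mathbb R^{d+1}$ have an $\epsilon$-net in the Hausdorff metric with $\exp(O(\epsilon^{-d/2}))$ elements. The function (13) is Lipschitz in the sets, in $c$ and in the $L_i$. Thus $\mathcal H(K,Q')$ has uniform $\epsilon$-nets with $\exp(O(\epsilon^{-d/2}))$ elements.

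Increasing $s$, assume that it is a non-integer in $(2,2n/d)$, and consider the Banach space of functions with $\|u\|_s<\infty$. Each ball in it contains, for some $a>0$ and all small $\epsilon$, at least $\exp(a\epsilon^{-n/s})$ functions that are $\epsilon$-separated on $Q'$. They are obtained by adding to the centre disjoint bumps of height $\epsilon$ and width proportional to $\epsilon^{1/s}$, with arbitrary signs.

Since $n/s>d/2$, the set of $u$ for which the restriction of $|\cdot|^2+u$ belongs to $\mathcal H(K,Q')$ is nowhere dense. There are countably many pairs $(K,Q')$, so Baire's theorem gives a function $u$ outside all these sets with $\sup\|\nabla^2u\|<1$. Take $h=|\cdot|^2+u$. □

## 4 Conjugate functions and convex bodies

Theorem 2 expresses the conjugate of $h$ through conjugates of functions of $d$ variables.

**Corollary 1.** *Under the assumptions of Theorem 2, write $L_i=(L_i',L_i'')$ in (1). Then, for every $p\in\mathbb R^n$,*

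$$h_X^*(p)=\min\Big\{\sum_ig_i^*(q_i)+\delta_X^*\Big(p-\sum_i(L_i')^Tq_i\Big):\ q_i\in\mathbb R^d,\ \sum_i(L_i'')^Tq_i=0\Big\}.$$

*Proof.* The left-hand side is the conjugate of $(x,y)\mapsto\delta_X(x)+\sum_ig_i(L_i(x,y))$ at $(p,0)$. All $g_i$ are finite, so Theorems 16.3 and 16.4 of [11] apply. □

**Remark 1.** Suppose the components of $F=(h_1,\dots,h_r)$ satisfy the assumptions of Theorem 2, and write $h_j=\min_{y_j}\Psi_j(\cdot,y_j)$ as in (1). For every $\mathbb R^r_+$-increasing convex function $f$,

$$f(F(x))=\min_{y_1,\dots,y_r}f\big(\Psi_1(x,y_1),\dots,\Psi_r(x,y_r)\big)\qquad(x\in X).$$

In particular, an ordinary convex program over $X$ with such data has an exact reformulation whose objective and constraint functions are sums of $d$-variate blocks. The term $(\beta^TF)_X^*$, $\beta\in\mathbb R^r_+$, in the composition formula of [3] is given by the formula of Corollary 1, with the blocks of $h_j$ multiplied by $\beta_j$.

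The second application concerns sets that need not be semialgebraic.

**Corollary 2.** *Let $2\le d<n$. Let $S\subset\mathbb R^{n+1}$ be a convex body whose boundary is of class $C^s$, $s>2n/d$, with positive principal curvatures. Then*

$$S=\{x:\ \text{there is }y\text{ with }L_i(x,y)\in C_i,\ i=1,\dots,N\}$$

*for suitable linear maps $L_i$ and closed convex sets $C_i\subset\mathbb R^{d+1}$. In particular, three-dimensional sets suffice if $s>n$.*

*Proof.* At a boundary point choose coordinates in which $S$ is locally the epigraph of a function $h$ with $\nabla h(0)=0$. Theorem 2 applies to $h$ on a small cube $X$ centred at $0$. For small $\epsilon>0$ put

$$h_1(x)=\min_{x'\in X}\{h(x')+\epsilon|x-x'|_1\}.$$

Its epigraph has the required form, using epigraphs of blocks and linear inequalities.

The conjugate of $h_1$ equals $h_X^*$ on $\{|p|_\infty\le\epsilon\}$ and is $+\infty$ elsewhere. Each such $p$ is a gradient of $h$ at an interior point of $X$, so $h_X^*(p)=\delta_S^*(p,-1)$. Hence the epigraph of $h_1$ is the intersection of the supporting half-spaces of $S$ with normals $(p,-1)$, $|p|_\infty\le\epsilon$.

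Finitely many such neighbourhoods of normal directions cover the sphere, and $S$ is the intersection of the corresponding epigraphs. □

## 5 Conclusions

For $2\le d<n$, the number $2n/d$ is the critical smoothness exponent for composing all functions with positive definite Hessian on compact convex sets from convex functions of $d$ variables. Above it, sums, linear maps and one partial minimization suffice. Below it, constraints and non-closed blocks do not help. The positive result is an existence theorem: its blocks are defined by infinite series, and no claim of computational efficiency is made.

Two cases are not settled here. One is the endpoint $s=2n/d$. The other is $d=1$, where Theorem 3 excludes $s<2n$, while our construction needs blocks of two variables. We do not know whether every $C^\infty$ strongly convex function is, on a cube, the value function of a monotropic program.
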